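\documentclass[runningheads,letterpaper]{llncs}

\usepackage{amssymb,amsmath}
\usepackage{algorithm}
\usepackage{algpseudocode}

\newcommand{\opt}{\operatorname{OPT}}
\newcommand{\vol}{\operatorname{vol}}

\begin{document}
\title{Cost Minimization with Deferred Acceptance Auctions under Interval Cover Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Deferred Acceptance Auctions under Interval Cover Constraints}
\institute{}
\maketitle

\begin{abstract}
We study deterministic deferred acceptance auctions that sell early termination rights to firms, subject to the remaining contracts covering $n$ elements. The contracts are public, the firms' costs are private, and the objective is the social cost of the firms that stay under contract. Known greedy auctions have ratios $O(\log n)$ and $f$, the largest number of contracts covering one element. We show that when every contract covers an interval, the best possible ratio is $(\log\log n)^{\Theta(1)}$. We design a polynomial time auction with ratio $O((\log\log n)^2)$, and prove that no deferred acceptance auction guarantees a ratio below $\frac{1}{16}\log\log n$, even for laminar contracts and with unlimited computation. We also show that $f$ is optimal up to a factor of $1+o(1)$ when $f=o(\log\log n)$, and that beyond $f=\log\log n$ the ratio for intervals grows at most logarithmically in $f$. The exact exponent of $\log\log n$, between $1$ and $2$, remains open.
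\end{abstract}

\section{Introduction}\label{sec:intro}

The deferred acceptance (DA) auctions of Milgrom and Segal~\cite{MS14} reject bidders one at a time and never revisit a rejection. In exchange for this rigidity, they are weakly group (WG) strategy-proof and can be run as clock auctions. Kim~\cite{Kim15} designed DA auctions for problems in which the objective and the constraints concern the rejected bidders. One of these is cost minimization with set cover constraints. Firms bid to be released from their contracts, the unreleased firms must cover a universe of $n$ responsibilities, and their total cost should be small. Kim showed that the primal-dual algorithm yields a DA auction with ratio $f$, the largest number of firms covering one element. Chv\'atal's greedy algorithm~\cite{Chv79}, which scores a firm by its bid per newly covered element, is also a DA auction and has ratio $O(\log n)$.

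In this paper, we ask how well a DA auction can do when the responsibilities are time slots and each contract runs over consecutive slots. An important special case is that of {\em laminar} contracts, any two of which are nested or disjoint, such as daily, monthly and yearly contracts. A cheapest cover by intervals can be found by dynamic programming, so the Vickrey auction is optimal and runs in polynomial time. Any loss is therefore due to the auction format.

Both greedy auctions perform poorly on laminar contracts, for opposite reasons. Suppose that one firm covers everything at cost $1+\epsilon$ and that $n$ firms cover one slot each at costs $1/n,\ldots,1/2,1$. Chv\'atal's algorithm ignores what it has already spent, and selects all the small firms at a cost of about $\ln n$. Now suppose that firm $i$ covers the slots $1,\ldots,i$ at cost $1+i\epsilon$. The primal-dual auction uses the same past spending to justify every selection, and selects all $n$ firms. The usual remedy is to delete redundant sets at the end, which a DA auction cannot do.

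\paragraph{Our Contributions}
Let $\rho(n,f)$ be the best ratio that deterministic DA auctions can guarantee on interval instances with at most $n$ elements, each covered by at most $f$ firms, and arbitrary finite bid spaces. Writing $\lambda=\log\log n$ for $n\ge4$, we prove
\begin{equation}\label{eq:main}
\tfrac{1}{16}\min\{f,\lambda\}\;\le\;\rho(n,f)\;\le\;O\big(\min\{\lambda^2,\ \lambda\log(2+f/\lambda)\}\big)\enspace.
\end{equation}
Thus, on intervals, the logarithmic guarantee can be improved exponentially, but not to a constant.

The upper bounds come from two polynomial time auctions. The first (Section~\ref{sec:windows}) uses past spending to justify new selections, but only at synchronized times, so that each amount is used $O(\lambda)$ times. The second (Section~\ref{sec:frequency}) builds a fractional cover and rounds it while learning the bids. Both extend to contracts made of $r$ intervals, at the loss of a factor $r$. Some structure is necessary, since general set systems force a ratio of $\frac12\log n$ (Appendix~\ref{app:general}).

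The lower bound (Section~\ref{sec:lower}) holds for laminar contracts and arbitrary scoring functions. It also gives $\rho(n,f)=(1-o(1))f$ when $f=o(\lambda)$, so Kim's auction is asymptotically optimal in this range, including its leading constant. By \eqref{eq:main}, the ratio $f$ is no longer of optimal order once $f=\omega(\lambda)$. The lower bound is also an unconditional separation in social cost between DA auctions and general strategy-proof auctions, a type of comparison that Kim proposed.

\paragraph{Future Work}
Together with Kim's bound, \eqref{eq:main} determines $\rho(n,f)$ up to a constant factor for $f=O(\lambda)$, and up to a factor $O(\log\lambda)$ for $f\le\lambda^{O(1)}$. For unrestricted $f$, we do not close the gap between $\lambda$ and $\lambda^2$. We also do not know whether randomized DA auctions achieve a constant ratio on intervals, or whether the upper bounds extend to disks in the plane.

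\paragraph{Other Related Work}
Most work on the performance of DA auctions measures the welfare of the allocated bidders. See D\"utting et al.~\cite{DGR14}, Feldman et al.~\cite{FGGS22}, and the recent tight bounds of Afshinmehr et al.~\cite{AAA26}. Our objective is the complement of theirs, and approximation ratios do not transfer between the two. For the related class of priority algorithms, Angelopoulos and Borodin~\cite{AB04} proved a logarithmic lower bound for general set cover, and Davis and Impagliazzo~\cite{DI09} proved a lower bound of $2$ for weighted vertex cover. We are not aware of earlier bounds specific to interval covers in either model.

The closest online problem is Meyerson's parking permit problem~\cite{Mey05}, whose deterministic ratio is linear in the number of permit types. There the costs are known and the demands arrive in time order. Here the costs are hidden and the auction chooses the order. Our lower bound shares the nested rent-or-buy structure of Meyerson's, but it must withstand this choice of order. Our auctions borrow three standard tools: the binary decomposition of prefix sums~\cite{Fen94}, multiplicative updates for fractional covering~\cite{AAABN09,BN09}, and region growing~\cite{GVY96,LR99}.

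\section{Preliminaries}\label{sec:prelim}

We use the selling auction setting of~\cite{Kim15}. Let $E=\{1,\ldots,n\}$ be the elements and $N$ the firms. Firm $i$ has a public nonempty set $S_i\subseteq E$ and bids $b_i$ to be released. The sets cover $E$, and $f=\max_e|\{i:e\in S_i\}|$ is their {\em frequency}. In an {\em interval instance}, every $S_i$ consists of consecutive integers. A laminar family becomes an interval instance after the elements are reordered. The bid spaces are finite, and we scale them so that all bids are at least~$1$.\footnote{If zero bids are allowed, those firms can be rejected first, at no cost.}

An auction must reject a set of firms whose sets cover $E$. Its {\em social cost} is their total bid, and $\opt$ is the least total bid of any cover. The auction has {\em ratio} $\rho$ if its social cost is at most $\rho\cdot\opt$ on every bid profile. (Kim calls such an auction $\rho^{-1}$-approximate.) For a vector $y\ge0$ on $E$, summing over an optimal cover shows that
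\begin{equation}\label{eq:dual}
y(S_i)\le\beta\, b_i\ \text{ for all } i\in N\quad\Longrightarrow\quad y(E)\le\beta\cdot\opt\enspace,
\end{equation}
where $y(S)=\sum_{e\in S}y(e)$.

\paragraph{Deferred Acceptance Auctions}
A DA auction is given by scoring functions $s_i^A(b_i,b_{N\setminus A})\in[0,\infty]$, for $i\in A\subseteq N$, that are nondecreasing in $b_i$. They may depend arbitrarily on the public sets. The active set $A$ starts as $N$. As long as some active firm has a finite score, the one with the lowest score is rejected and leaves $A$, with ties broken by a fixed order. Each remaining firm is released and pays the lowest bid with which it would still be released. Every such auction is WG-strategy-proof~\cite{MS14}. All auctions in this paper are deterministic.

We describe our auctions as {\em offer procedures}. Such a procedure repeatedly offers a price $p$ to an active firm $i$. The firm {\em accepts} and stays active if $b_i\ge p$, and is rejected otherwise. The next offer, or the decision to stop, depends only on the outcomes of earlier offers and on the bids of rejected firms. The following is a form of Milgrom and Segal's correspondence between clock auctions and DA auctions.

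\begin{lemma}\label{lem:offers}
Every offer procedure is DA-implementable: some DA auction rejects the same firms in the same order on every bid profile.
\end{lemma}
\begin{proof}
Simulate the procedure with the bids $b_i$ and $b_{N\setminus A}$, letting the firms in $A\setminus\{i\}$ accept all offers. Let $s_i^A(b_i,b_{N\setminus A})$ be the index of the offer at which $i$ is rejected, or $\infty$ if there is none. The simulations for two bids of $i$ agree until the lower bid is rejected, so the score is nondecreasing in $b_i$.

Suppose that $A$ is the active set at some point of the true run. For each $i\in A$, the simulation agrees with the true run before the offer that causes the next rejection. The firm rejected there has the index of that offer as its score, and all other active firms have higher scores. If there is no further rejection, all scores are $\infty$. \qed
\end{proof}

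A released firm pays the lowest bid in its bid space that is at least every price it was offered. Computing the payments therefore needs no further runs.

\paragraph{Notations}
Throughout a run, $U$ denotes the set of elements not covered by the firms rejected so far. A firm is {\em live} if its set meets $U$. Live firms are active. We write $\log$ for the binary logarithm and $H_n$ for the $n$-th harmonic number.

\section{Interval Covers with Arbitrary Frequency}\label{sec:windows}

We design an auction whose ratio depends only on an upper bound $d\ge2$ on the sizes of the sets. One can always take $d=\max\{2,n\}$. After merging adjacent elements that lie in the same sets, one can also take $d=2|N|$.

\subsection{Main Results}

Algorithm~\ref{alg:windows} works in rounds. Each round puts weight on the uncovered elements, and the weight per element doubles from one round to the next. A firm is offered the weight that its set received during a window of recent rounds, including weight on elements that have since been covered. If all windows had length one, this would be a version of Chv\'atal's algorithm. Instead, the window length follows the binary expansion of the round number.

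\begin{algorithm}[t]
\caption{Greedy Algorithm with Dyadic Windows}\label{alg:windows}
\begin{algorithmic}[1]
\State $J=\lceil\log\log d\rceil$; $t=0$
\While{$U\ne\emptyset$}
  \State $t=t+1$; $w_t=2^{t-1}/d$
  \State $y_t(e)=w_t$ for $e\in U$, and $y_t(e)=0$ otherwise
  \State Let $j$ be the largest integer at most $J$ such that $2^j$ divides $t$
  \State $W_t=\{t-2^j+1,\ldots,t\}$; $\mu_t=\sum_{t'\in W_t}y_{t'}$
  \For{$e=1,\ldots,n$}
    \For{$i$ with $e\in S_i$, in decreasing order of right endpoint}
      \State If $e\in U$, offer the price $\mu_t(S_i)$ to $i$
    \EndFor
  \EndFor
\EndWhile
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:windows}
On interval instances with sets of size at most $d$, Algorithm~\ref{alg:windows} is DA-implementable, runs in polynomial time, and has ratio $2(J+1)(J+5)$, where $J=\lceil\log\log d\rceil$.
\end{theorem}
\begin{proof}
(DA-implementability) The algorithm is an offer procedure, so Lemma~\ref{lem:offers} applies. Every offer in round $t$ is at least $w_t$. Once $w_t$ exceeds all bids, the round therefore ends with $U=\emptyset$. Hence there are $O(\log(d\max_i b_i))$ rounds.

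(Approximation) This part is proved in Section~\ref{subsec:windows}. \qed
\end{proof}

\begin{corollary}\label{cor:windows}
If every $S_i$ is a union of at most $r$ intervals, there is a polynomial time WG-strategy-proof DA auction with ratio $O(r(\log\log n)^2)$.
\end{corollary}
\begin{proof}
Run Algorithm~\ref{alg:windows} with one copy of firm $i$, bidding $b_i$, for each maximal interval of $S_i$. Reject a firm when its first copy is rejected. Later offers to its other copies are answered from its bid, so this is an offer procedure. Its social cost is at most that of the run on the copies, and the optimum for the copies is at most $r\cdot\opt$. \qed
\end{proof}

In particular, the bound holds for arcs of a cycle, as in periodic schedules.

\subsection{Proof of Theorem~\ref{thm:windows} (Approximation)}\label{subsec:windows}

Let $y=\sum_t y_t$. We bound the social cost in terms of $y(E)$, and then apply \eqref{eq:dual}.

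\begin{lemma}\label{lem:cost}
The social cost is at most $2(J+1)\,y(E)$.
\end{lemma}
\begin{proof}
Let $i_1,i_2,\ldots$ be the firms rejected in round $t$, and let $e_1<e_2<\cdots$ be the elements being scanned at those moments. Since $e_{k+1}$ is uncovered after $i_k$ is rejected, it lies to the right of $S_{i_k}$. Moreover, $e_k\notin S_{i_{k+1}}$. Otherwise $i_{k+1}$, whose right endpoint is larger, would have received its offer before $i_k$ during the scan of $e_k$. Its price is fixed throughout the round, so it would have been rejected then.

Thus $S_{i_k}$ lies strictly between $e_{k-1}$ and $e_{k+1}$, whenever these exist. The sets with odd $k$ are pairwise disjoint, and so are those with even $k$. The firms rejected in round $t$ therefore cost at most $\sum_k\mu_t(S_{i_k})\le2\mu_t(E)$. Finally, windows of the same length are disjoint and there are at most $J+1$ lengths, so $\sum_t\mu_t(E)\le(J+1)\,y(E)$. \qed
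\end{proof}

\begin{lemma}\label{lem:fit}
For every firm $i$, we have $y(S_i)\le(J+5)\,b_i$.
\end{lemma}
\begin{proof}
Let $T$ be the last round at whose start $i$ is live. Offers in the first round are at most $1$ and are all accepted, so $T\ge2$. For $t<T$, some element of $S_i$ is still uncovered at the end of round $t$. All firms containing that element accepted their offers, and hence
\begin{equation}\label{eq:accepted}
\mu_t(S_i)\le b_i\qquad\text{for all } t<T\enspace.
\end{equation}
In particular, $w_{T-1}\le y_{T-1}(S_i)\le b_i$. Round $T$ contributes $y_T(S_i)\le2y_{T-1}(S_i)\le2b_i$ to $y(S_i)$, and later rounds contribute nothing.

Starting from $t_0=T-1$, define $t_{k+1}=t_k-|W_{t_k}|$. Stop after reaching $0$ or after using a window of length $2^J$. If $|W_{t_k}|=2^j<2^J$, then $t_k$ is an odd multiple of $2^j$, so $2^{j+1}$ divides $t_{k+1}$. The lengths therefore increase strictly, and at most $J+1$ windows are used. By \eqref{eq:accepted}, their rounds contribute at most $(J+1)\,b_i$.

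Every remaining round has $t\le T-1-2^J$. Since $|S_i|\le d\le2^{2^J}$, these rounds contribute at most
\[
d\sum_{t\le T-1-2^J}w_t\;\le\;2d\cdot2^{-2^J}w_{T-1}\;\le\;2b_i\enspace.
\]
Adding the three contributions proves the lemma. \qed
\end{proof}

Lemmas~\ref{lem:cost} and~\ref{lem:fit}, together with \eqref{eq:dual}, give Theorem~\ref{thm:windows}.

\section{Interval Covers with Bounded Frequency}\label{sec:frequency}

We now replace one factor of $\log\log n$ by a logarithm of the frequency.

\subsection{Main Results}

Algorithm~\ref{alg:regions} keeps a lower bound $q_i$ on each bid, a fractional weight $x_i\ge0$ for each firm, and a dual vector $y$. For a live firm $i$, let $\Gamma(i)$ be the set of live firms $j$ with $q_j\le q_i$ and $S_j\cap S_i\cap U\ne\emptyset$. Note that $i\in\Gamma(i)$. The {\em volume} of $i$ is
\begin{equation}\label{eq:vol}
\vol(i)=\frac{2y(E)}{H_n}\cdot\frac{|S_i\cap U|}{|U|}+\sum_{j\in\Gamma(i)}x_jq_j\enspace.
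\end{equation}
To {\em ask} firm $j$ means to offer it the price $2q_j$, set $x_j=0$, and double $q_j$ if the firm accepts. This preserves $q_j\le b_j$.

\begin{algorithm}[t]
\caption{Greedy Algorithm with Region Growing}\label{alg:regions}
\begin{algorithmic}[1]
\State $R=\lceil\ln(H_n+2)\rceil$; $y=0$; $q_i=1$ and $x_i=0$ for all $i$
\While{$U\ne\emptyset$}
  \If{some live $i$ has $q_i\le R\cdot\vol(i)$} \Comment{offer step}
    \State Fix $\Gamma=\Gamma(i)$ and ask $i$
    \If{$i$ was rejected}
      \State Scan $\Gamma$ by increasing left endpoint
      \State Scan $\Gamma$ by decreasing right endpoint
      \State Set $x_j=0$ for every $j$ that is no longer live
    \EndIf
  \Else \Comment{update step}
    \State Choose $e\in U$ with $\sum_{i:e\in S_i}x_i<1$ \label{ln:choose}
    \State $\delta=\min_{i:e\in S_i}q_i$; $y(e)=y(e)+\delta$
    \State $x_i=x_i+(x_i+1/f)\,\delta/q_i$ for all $i$ with $e\in S_i$
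  \EndIf
\EndWhile
\end{algorithmic}
\smallskip
A {\em scan} goes through $\Gamma$ in the given order and asks each firm that is still live and has not been asked in this step. It stops at the first rejection.
\end{algorithm}

\begin{theorem}\label{thm:regions}
On interval instances with frequency at most $f$, Algorithm~\ref{alg:regions} is DA-implementable, runs in polynomial time, and has ratio $48R\log(2+2f/R)$, where $R=\lceil\ln(H_n+2)\rceil$.
\end{theorem}
\begin{proof}
(DA-implementability) The variables $q,x,y$ depend only on the outcomes of earlier offers, so Lemma~\ref{lem:offers} applies.

(Approximation) Section~\ref{subsec:regions} proves the ratio and the running time, and shows that the choice in Line~\ref{ln:choose} is always possible. \qed
\end{proof}

Since $R=\Theta(\log\log n)$, and the reduction in Corollary~\ref{cor:windows} preserves the frequency, we obtain:

\begin{corollary}\label{cor:regions}
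If every $S_i$ is a union of at most $r$ intervals, there is a polynomial time WG-strategy-proof DA auction with ratio $O(r\lambda\log(2+f/\lambda))$, where $\lambda=\log\log n$.
\end{corollary}

\subsection{Proof of Theorem~\ref{thm:regions} (Approximation)}\label{subsec:regions}

Let $V=\sum_i x_iq_i$. An update step increases $y(E)$ by $\delta$ and increases $V$ by $\delta\sum_{i:e\in S_i}(x_i+1/f)\le2\delta$. Offer steps do not increase $V$. Hence the total of all increases of $V$ so far, and in particular $V$ itself, is at most $2y(E)$.

\begin{lemma}\label{lem:region}
If $U\neq\emptyset$ and $\sum_{i:e\in S_i}x_i\ge1$ for every $e\in U$, then some live firm $i$ has $q_i\le R\cdot\vol(i)$.
\end{lemma}
\begin{proof}
Let $\prec$ order the live firms by increasing $q_i$, with ties broken arbitrarily. All sums over firms below are over live firms. For $e\in S_i\cap U$, let
\[
z(e,i)=\sum_{j\prec i:\,e\in S_j}x_j\enspace,\qquad\text{and let}\qquad
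g_i=\max_{e\in S_i\cap U}\exp(-Rz(e,i))\enspace.
\]
Let $e_i$ attain this maximum. For $e\in S_j\cap U$, the real intervals $[z(e,i),z(e,i)+x_i]$, over the firms $i\succeq j$ containing $e$, are consecutive. They start at $z(e,j)$ and end at a point that is at least $1$. Integrating the decreasing function $R\exp(-Rz)$ over them gives
\begin{equation}\label{eq:integral}
R\sum_{i\succeq j:\,e\in S_i}x_ig_i\;\ge\;\exp(-Rz(e,j))-\exp(-R)\enspace.
\end{equation}

Suppose that $q_i>R\cdot\vol(i)$ for every live $i$. Multiply by $x_ig_i$, sum over $i$, and exchange the order of summation. For the first term of \eqref{eq:vol}, apply \eqref{eq:integral} to each $e\in U$ and the first firm containing it. For the second term, apply \eqref{eq:integral} to $e_j$ and $j$, noting that $j\in\Gamma(i)$ whenever $i\succeq j$ and $e_j\in S_i$. We get
\[
\sum_i x_iq_ig_i\;\ge\;\frac{2y(E)}{H_n}\big(1-\exp(-R)\big)+\sum_j x_jq_j\big(g_j-\exp(-R)\big)\enspace.
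\]
The terms involving $g$ cancel, leaving $V\ge2y(E)(\exp(R)-1)/H_n$. Since $x\ne0$, we have $y(E)>0$, and the choice of $R$ gives $V>2y(E)$. This is a contradiction. \qed
\end{proof}

Thus the element required in Line~\ref{ln:choose} exists. From now on, $y$ is the final dual vector.

\begin{lemma}\label{lem:cost2}
The social cost is at most $24R\,y(E)$.
\end{lemma}
\begin{proof}
Consider an offer step in which the chosen firm $i$ is rejected. At most three firms are rejected in the step, each with a bid below $2q_i$. The step therefore costs at most $6R\cdot\vol(i)$, with the volume measured at its start.

Every $j\in\Gamma$ is either asked in this step or is no longer live at its end. Otherwise both scans stopped before reaching $j$. The first then rejected a firm whose set extends at least as far left as $S_j$, and the second a firm whose set extends at least as far right. Both sets meet $S_i$, so together with $S_i$ they cover $S_j$, a contradiction.

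The step thus sets $x_j=0$ for all $j\in\Gamma$, and decreases $V$ by at least the second term of \eqref{eq:vol}. These terms sum to at most $2y(E)$ over the run. The first terms also sum to at most $2y(E)$, because $|S_i\cap U|/|U|\le H_{|U|}-H_{|U\setminus S_i|}$. \qed
\end{proof}

\begin{lemma}\label{lem:fit2}
For every firm $i$, we have $y(S_i)\le2b_i\log(2+2f/R)$.
\end{lemma}
\begin{proof}
Only live firms gain dual weight. Consider a maximal period in which $i$ is live and $q_i$ is constant. It starts with $x_i=0$. An update that adds $\delta$ to $y(S_i)$ has $\delta\le q_i$, and multiplies $x_i+1/f$ by $1+\delta/q_i$, which lies between $2^{\delta/q_i}$ and $2$. Before each such update, $q_i>R\cdot\vol(i)\ge Rx_iq_i$, so $x_i<1/R$. Hence $x_i+1/f$ never exceeds $2(1/R+1/f)$, and the period adds at most $q_i\log(2+2f/R)$ to $y(S_i)$. The values taken by $q_i$ are distinct powers of two that are at most $b_i$, so they sum to at most $2b_i$. \qed
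\end{proof}

Lemmas~\ref{lem:cost2} and~\ref{lem:fit2}, together with \eqref{eq:dual}, give the ratio. For termination and the running time, note that firm $i$ is asked at most $1+\log b_i$ times. Each update doubles $x_i+1/f$ for some $i$, which happens at most $\log(2+2f/R)$ times for each value of $q_i$. The number of steps is therefore polynomial, and Theorem~\ref{thm:regions} follows.

\section{A Lower Bound for Laminar Covers}\label{sec:lower}

We show that every DA auction can be made to pay for almost $f$ covers at once.

\subsection{Main Results}

\begin{theorem}\label{thm:lower}
For all integers $f,k\ge2$, there is a laminar family with frequency $f$ on $n$ elements, where $\log\log n\le2(f-1)\log(2k)$, with the following property. Every DA auction for this family whose bid spaces contain $\{1,\ldots,k^{f-1}n\}$ has social cost at least $(1-1/k)^2f\cdot\opt$ on some bid profile.
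\end{theorem}

\begin{corollary}\label{cor:lower}
For $n\ge4$, we have $\rho(n,f)\ge\frac1{16}\min\{f,\log\log n\}$. If $n\to\infty$ and $f=o(\log\log n)$, then $\rho(n,f)=(1-o(1))f$. Both statements remain true when only laminar instances are allowed.
\end{corollary}
\begin{proof}
For the first statement, let $f'=\min\{f,1+\lfloor\frac14\log\log n\rfloor\}$. Theorem~\ref{thm:lower} with $k=2$ gives a ratio of at least $f'/4$, a bound that is trivial if $f'=1$. For the second, let $k\to\infty$ slowly enough that $2f\log(2k)\le\log\log n$. The matching upper bound is Kim's DA auction with ratio $f$~\cite[Corollary~3]{Kim15}. \qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

Let $h=(2k^2+1)^{f-1}$ and $m=2^h$. Take the complete $m$-ary tree with depths $0,\ldots,f-1$. Its leaves are the elements. Each node $v$ is a firm, and covers the leaves of its subtree $T_v$. Since $f-1\le(3/2)^{f-1}$, we have
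\[
\log n=(f-1)h\le(4k^2)^{f-1}\enspace,
\]
as required. The nodes at each depth form a cover, so every bid profile satisfies
\begin{equation}\label{eq:levels}
f\cdot\opt\le\sum_v b_v\enspace.
\end{equation}
It therefore suffices to make the auction reject a $(1-1/k)^2$ fraction of the total bid. We build the profile while the auction runs, using the following observation.

\begin{lemma}\label{lem:raise}
Raising the bids of firms that are still active after $t$ rejections does not change the first $t$ rejections.
\end{lemma}
\begin{proof}
By induction, at each of these steps the firm originally rejected has the same score as before, and no other firm has a lower score than before. \qed
\end{proof}

Each node is {\em open} or {\em closed}. All nodes start open, and the bid of a closed node never changes. To {\em settle} an open node $v$ is to close all open nodes of $T_v$. Only $v$ itself is then called settled. Thus the ancestors of an open node are open, and its children are open or settled.

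Let $a(u)$ be the number of open children of $u$, and let $\bar a(u)$ be the least power of two that is at least $\max\{1,a(u)\}$. The root bids $(km)^{f-1}$, and an open child $v$ of $u$ bids
\begin{equation}\label{eq:bids}
b_v=\frac{b_u}{k\,\bar a(u)}\enspace.
\end{equation}
All bids are integers between $1$ and $k^{f-1}n$. While the root is open, we repeat the following step.
\begin{enumerate}
\item Let $v$ be the next firm that the auction rejects under the current bids. If $v$ is closed, the step ends.
\item Otherwise, settle $v$. Then, as long as the last settled node has a parent $u$ whose settled children have total bid at least $kb_u$, settle $u$.
\item Recompute the bids of the open nodes by \eqref{eq:bids}, from the root down.
\end{enumerate}
No open node has been rejected at the end of a step. Since $\bar a$ only decreases, recomputing the bids only raises them. By Lemma~\ref{lem:raise}, the earlier rejections are unaffected.

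We first check that there is always a next rejection. This is what determines the size of the tree.

\begin{lemma}\label{lem:open}
At the end of every step, every open internal node has an open child.
\end{lemma}
\begin{proof}
In one step, a node that stays open loses at most one open child. Say that $u$ {\em halves} in a step if it stays open and $a(u)$ drops to a power of two.

We claim that if $b_u$ changes fewer than $c$ times, then $u$ halves fewer than $2k^2c$ times. Otherwise, split the steps up to its $(2k^2c)$-th halving into $c$ consecutive periods, each containing $2k^2$ halvings and ending with one. In one of these periods, $b_u$ is constant. Whenever $a(u)$ falls from $2^r$ to $2^{r-1}$ in that period, $2^{r-1}$ children are settled, each with bid $b_u/(k2^r)$. Their total bid is $b_u/(2k)$. The children settled in the whole period thus have total bid $kb_u$. So $u$ is settled by the last step of the period, which contradicts its halving in that step.

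The bid of a child of $u$ changes only when $b_u$ changes or $u$ halves, hence fewer than $(2k^2+1)c$ times. The bid of the root never changes. By induction, the bid of a node at depth $\ell$ changes fewer than $(2k^2+1)^\ell$ times. An internal node therefore halves fewer than $2k^2(2k^2+1)^{f-2}<h$ times. It starts with $2^h$ open children, so it cannot lose all of them while it stays open. \qed
\end{proof}

As long as the root is open, Lemma~\ref{lem:open} gives a path of open nodes from the root to a leaf. That leaf is uncovered, so the auction must reject another firm. There are finitely many firms, and hence the root is eventually settled. The bids at that moment form our profile.

It remains to bound the cost. Define the {\em excess} of a node $v$ as
\[
X(v)=\sum_{w\in T_v\text{ rejected}}b_w\;-\;\Big(1-\frac1k\Big)^2\sum_{w\in T_v}b_w\enspace.
\]

\begin{lemma}\label{lem:excess}
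From the moment that $v$ is settled, $X(v)\ge b_v/k$.
\end{lemma}
\begin{proof}
After $v$ is settled, the bids in $T_v$ are fixed and $X(v)$ can only increase. It suffices to consider the moment of settlement, and we use induction on the order in which nodes are settled.

Just before $v$ is settled, $T_v$ is partitioned into its open nodes and the subtrees of their settled children. These subtrees have nonnegative excess by induction. By \eqref{eq:bids}, the open children of an open node $u$ have total bid at most $b_u/k$. The open nodes of $T_v$ therefore have total bid at most $b_v/(1-1/k)$, and they contribute at most $(1-1/k)\,b_v$ to the subtracted term of $X(v)$.

If $v$ is settled because it was rejected, it contributes $b_v$ to the first term. Otherwise its settled children have total bid at least $kb_v$, so by induction their excesses sum to at least $b_v$. In both cases, $X(v)\ge b_v-(1-1/k)\,b_v=b_v/k$. \qed
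\end{proof}

By Lemma~\ref{lem:excess} at the root, the social cost is at least $(1-1/k)^2\sum_v b_v$. Together with \eqref{eq:levels}, this proves Theorem~\ref{thm:lower}.

\appendix

\section{General Set Cover Constraints}\label{app:general}

For comparison, we record that a logarithmic loss is unavoidable on general set systems, even though the sets are public. This is the analogue for DA auctions of the lower bound in~\cite{AB04}. The instance is a variant of the standard integrality gap example for set cover.

\begin{proposition}
For every $n=2^r$ with $r\ge2$, there is a set system on $n$ elements for which no DA auction whose bid spaces contain $\{1,r\}$ has a ratio below $r/2$.
\end{proposition}
\begin{proof}
Let the elements be the points of $\mathbb F_2^r$ and the sets be the affine hyperplanes. Start with all bids equal to $1$. After each rejection of a firm bidding $1$, raise to $r$ the bids of all active firms whose normal vectors lie in the span of the normals of the rejected firms. Lemma~\ref{lem:raise} permits this. Stop when a firm bidding $r$ is rejected, or after $r-1$ rejections.

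The firms rejected at bid $1$ up to this point have linearly independent normals, so they do not cover the space. The auction thus rejects either a firm bidding $r$ or at least $r$ firms, and its social cost is at least $r$. The span has dimension at most $r-1$. The two hyperplanes of any normal outside it still bid $1$ and form a cover, so $\opt\le2$. \qed
\end{proof}

\end{document}
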